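# Quickest Detection of Merging and Splitting Communities in Sparse Dynamic Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In offline changepoint analysis, the splitting of a community and the merging of its two halves are one problem read in opposite directions. We ask how long each event takes to notice when networks on $n$ nodes arrive one at a time, and we find the optimal delays with their leading constants. Let $T_*$ be the number of layers whose sum reaches the Kesten–Stigum threshold, and let $1/\gamma$ be the false alarm rate. When $\log n\ll\log\gamma\ll n$, a split takes $T_*$ layers to detect, whatever the value of $\gamma$. A merge takes only $4T_*\log\gamma/(nq^2)$ layers, where $q>0$ measures how well the communities had been learned. When $\log\gamma$ is proportional to $n$, the delay is given by a replica-symmetric formula for splits and by the Parisi formula for merges, and the order of difficulty eventually reverses. Polynomial-time rules come arbitrarily close to the optimum for splits in both regimes, and for merges in the first. Under a standard hardness assumption, they cannot always do so for merges in the second. Individual layers may have vanishing average degree.

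## 1 INTRODUCTION

Chatterjee, Mukherjee and Sadhukhan (2025) studied changepoints at which the communities of a multilayer stochastic block model (MSBM) merge or split. Their lifted community structure places both events in one model, with one detectability threshold. Offline this symmetry is forced, because reversing the layers turns a merge into a split.

An observer who receives the layers in order cannot reverse them. This raises the question we answer here: *which is noticed sooner, a merge or the split that undoes it, and by how much?*

Two effects compete. Before a merge the observer can learn the communities, whereas before a split there is nothing to learn. On the other hand, a split can be announced by exhibiting one partition that fits the data, whereas announcing a merge means ruling out every plausible partition. Classical first-order theory fixes $n$ and sends the false alarm rate to zero, and it sees neither effect. We let $n$ grow and determine both exactly for the basic case of two communities.

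## 2 CONTRIBUTIONS AND COMPARISON WITH RELATED WORKS

### 2.1 Setup

Let $\mathcal S$ be the set of symmetric $n\times n$ matrices with entries in $[-1,1]$. Put
$$\langle M,M'\rangle=\binom n2^{-1}\sum_{i<j}M_{ij}M'_{ij},\qquad \|M\|^2=\langle M,M\rangle .$$
The parameters $\rho\in(0,1/2]$ and $\lambda\in(0,1)$ are known. For $M\in\mathcal S$, let $P_M$ be the law of the graph whose edges are independent with probabilities $\rho(1+\lambda M_{ij})$. The unobserved membership vector $\sigma$ is uniform on $\{\pm1\}^n$, and $X=\sigma\sigma^\top$.

**Definition 2.1.** Given $\sigma$, the layers $A^{(1)},A^{(2)},\dots$ are independent.

- In the *split model*, the first $\tau$ layers have law $P_0$ and the rest have law $P_X$.
- In the *merge model*, the first $\tau$ layers have law $P_X$ and the rest have law $P_0$.

In either model, $\mathbb P_\tau$ denotes the joint law, and $\tau=\infty$ means no change. A possibly randomized stopping time $N$ is *admissible* if $\mathbb P_\infty(N\le t)\le t/\gamma$ for all $t$.

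Both models are lifted MSBMs with $K=2$, average degree about $d=n\rho$, and signal strength $\|B_0-B_1\|_F=2\rho\lambda$. Our unit of time is the *Kesten–Stigum time*
$$T_*=\frac{1-\rho}{d\lambda^2}.$$

**Assumption 2.2.** As $n\to\infty$, we have $\lambda\to0$, $T_*\to\infty$, $\tau+T_*\le n^{O(1)}$ and $\gamma/(\tau+T_*)\to\infty$. Moreover,
$$\tau/T_*\to x\in[0,\infty],\qquad n^{-1}\log\gamma\to\alpha\in[0,\infty).$$

This assumption is in force throughout. The condition $\lambda\to0$ says that the overall degree $T_*d$ diverges, however slowly. The degree $d$ of one layer may tend to zero.

The delays are expressed through two free energies. Let $G$ be standard normal and $g(r)=\mathbb E\tanh(r+\sqrt rG)$. Let $q(x)$ be the largest solution of $q=g(xq)$, with $q(\infty)=1$. The replica-symmetric free energy is
$$\phi(x)=\max_{m\in[0,1]}\varphi_x(m),\qquad \varphi_x(m)=\mathbb E\log\cosh(xm+\sqrt{xm}\,G)-\frac{xm}2-\frac{xm^2}4 .$$

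For a probability measure $\nu$ on $[0,v]$, let $\Phi_\nu$ solve the Parisi equation
$$\partial_r\Phi+\tfrac12\big(\partial_z^2\Phi+\nu([0,r])(\partial_z\Phi)^2\big)=0,$$
with $\Phi_\nu(r,z)=\log\cosh z-r/2$ for $r\ge\max\operatorname{supp}\nu$. Set $\mathcal P(0,z)=\log\cosh z$ and
$$\mathcal P(v,z)=\min_\nu\Big\{\Phi_\nu(0,z)+\frac1{4v}\int r^2\,\nu(dr)\Big\},\qquad \Psi(x,v)=\max_{m\in[0,1]}\Big\{\mathcal P(v,xm)-\frac{xm^2}2\Big\}.\tag{1}$$

**Lemma 2.3.** For $\alpha\ge0$, the equation $\phi(y)=\alpha$ has a unique solution $y_s(\alpha)$ in $[1,\infty)$, and $y_s(0)=1$. For $x<\infty$ and $\alpha>0$, the equation
$$\phi(x)-\Psi(x,x+y)=\alpha$$
has a unique solution $y_m(x,\alpha)>0$. Both left sides are continuous and nondecreasing in $y$.

### 2.2 Our Contributions

We show that the optimal delay is asymptotic to the following quantity $\Delta$.

| Regime | Model | Range | Delay $\Delta$ |
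|---|---|---|---|
| (S) | split | all $x$ and $\alpha$ | $y_s(\alpha)\,T_*$ |
| (M1) | merge | $1<x<\infty$ and $\alpha=0$; or $x=\infty$ | $\dfrac{4\log\gamma}{n\,q(x)^2}\,T_*$ |
| (M2) | merge | $x<\infty$ and $\alpha>0$ | $y_m(x,\alpha)\,T_*$ |

In (M1) we also require $\log\gamma/\log n\to\infty$ and $\Delta\to\infty$.

1. Every admissible rule waits at least $(1-o(1))\Delta$ layers, and a rule that does not know $\tau$ attains this bound.
2. In (S) and (M1), polynomial-time rules attain $(1+\varepsilon)\Delta$ for every $\varepsilon>0$.
3. In (M2), for large $\alpha$, the optimal delay is about $(4\alpha+6.1\sqrt\alpha)T_*$. A semidefinite rule achieves about $(4\alpha+8\sqrt\alpha)T_*$. Conditionally on the hardness of a spiked Wishart problem, the constant 8 cannot be improved in polynomial time when $\rho T_*\to\infty$.

### 2.3 Summary of Related Theoretical Results

We state earlier guarantees as they specialize to our model.

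- Chatterjee et al. (2025) show that offline estimation needs a cushion of order at least $T_*/n$ for their class of changes. They nearly attain this when the summed network reveals the communities accurately, and they leave the online problem open.
- Wang et al. (2021), Bhattacharyya et al. (2020) and Enikeeva and Klopp (2021) treat more general offline changes. They need a cushion of order at least $T_*$.
- Yu et al. (2021) give online rules for general low-rank changes, with delay $O(T_*\log(\tau/\delta))$ at false alarm probability $\delta$. For splits we remove the logarithm and identify the constant. For merges in (M1) we gain a factor of order $n$.
- Classical theory (Lorden, 1971; Lai, 1998) gives the delay $(\log\gamma)/I$ in fixed dimension, where $I$ is the Kullback–Leibler information per layer. Here $I\sim n/(4T_*)$ in both directions. Marangoni-Simonsen and Xie (2015) and Zhang et al. (2023) develop sequential community detection in this tradition.
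- Peel and Clauset (2015) compare merges and splits in simulations.

Several of our tools are borrowed. The Gaussian free energies are due to Talagrand (2006), Chen (2014) and Deshpande et al. (2017). Camilli et al. (2022) connected the Parisi formula to mismatched inference. Our comparison with Gaussian noise follows Carmona and Hu (2006) and Montanari and Sen (2016), and our overlap bound follows El Alaoui and Krzakala (2018).

On the algorithmic side, nonanticipating likelihood ratios appear in Lorden and Pollak (2005), and the refinement of a weak clustering appears in Mossel et al. (2016). Tree polynomials for message passing appear in Bayati et al. (2015) and Montanari and Wein (2025). The planting in our reduction is that of Bandeira et al. (2020).

## 3 PROPOSED METHODOLOGY

For $i\ne j$ and a set $J$ of layers, put
$$U^{(t)}_{ij}=\lambda\frac{A^{(t)}_{ij}-\rho}{1-\rho},\qquad Y_{ij}(J)=\sum_{t\in J}\operatorname{artanh}U^{(t)}_{ij},\qquad D(J)=\frac12\sum_{t\in J}\sum_{i<j}\log\big(1-(U^{(t)}_{ij})^2\big).$$
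The likelihood ratio of $P_M$ to $P_0$ on $J$ is $L_M(J)=\prod_{t\in J}\prod_{i<j}(1+M_{ij}U_{ij}^{(t)})$. For $s\in\{\pm1\}^n$,
$$\log L_{ss^\top}(J)=D(J)+\sum_{i<j}Y_{ij}(J)s_is_j.\tag{2}$$
We also write
$$Z(J)=2^{-n}\sum_sL_{ss^\top}(J),\qquad b(h)=\frac{(n-1)h}{2T_*},\qquad \mathrm{SDP}(Y)=\max_{M\succeq0,\ M_{ii}=1}\sum_{i\ne j}Y_{ij}M_{ij}.$$

The likelihood ratio of $\mathbb P_u$ to $\mathbb P_\infty$ on the first $t\ge u$ layers is
$$\Lambda_{u,t}=Z((u,t])\quad\text{for a split},\qquad \Lambda_{u,t}=\frac{Z((0,u])}{Z((0,t])}\quad\text{for a merge}.$$
Our benchmark is the CUSUM rule
$$N^*=\inf\{t:\max_{0\le u<t}\Lambda_{u,t}\ge\gamma\}.$$
It involves sums of $2^n$ terms. The rules below instead use a number of real arithmetic operations that is polynomial in $n$ and $t$. Semidefinite programs need only be solved to additive accuracy 1.

### 3.1 Estimation of the Community Memberships

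A short list containing one good estimate of $X$ will be enough. The constants $\delta,\beta>0$ and the bounded-degree polynomial map $f$ below depend only on $v$ and $\eta$. They are chosen in Section A.4.

**Algorithm 1: List estimation**

**Input:** $(v+o(1))T_*$ layers and an accuracy $\eta>0$.

1. Put the zero matrix in the list. If $v\le1$, stop.
2. Divide the layers into sets $J_0,J_1,J_2$ with $|J_1|=|J_2|=\lfloor\delta T_*\rfloor$. Let $\widehat X$ attain $\mathrm{SDP}(Y(J_0))$.
3. For each row $k$, draw independent signs $\hat\sigma_j$ with means $\widehat X_{kj}/2$, and compute
$$S_i=\sum_{j>i}Y_{ij}(J_1)\hat\sigma_j+\sum_{j<i}Y_{ij}(J_2)\hat\sigma_j.$$
4. For each $k$, try every $2\times2$ table of positive integers with sum $n$ as a guess for the counts $\#\{j:\sigma_j=a,\ \hat\sigma_j=a'\}$. From the table and $\hat\sigma_i$, compute the probability $p_i^\pm$ that $S_i>0$ when $\sigma_i=\pm1$. Discard the guess unless $|p_i^+-p_i^-|\ge2\beta$ for all $i$.
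5. For each remaining guess, draw independent signs $\xi_i$ with means
$$\beta\,\frac{2\cdot\mathbf 1\{S_i>0\}-p_i^+-p_i^-}{p_i^+-p_i^-}.$$
Compute $f=f(Y(J_0),\xi)\in\mathbb R^n$. Add $ff^\top$ to the list, with its entries clipped to $[-1,1]$.

The list has at most $n^5$ members. Each $p_i^\pm$ is a finite sum of products of four binomial probabilities.

### 3.2 Detection of a Split

**Algorithm 2**

**Input:** $\eta>0$ and an integer $k$. Put $\ell=\lfloor\eta T_*\rfloor$.

1. At each time $t\ge k\ell$, cut the last $k\ell$ layers into consecutive blocks $I_0,\dots,I_{k-1}$ of length $\ell$.
2. Let $\mathcal L_j$ be the output of Algorithm 1 on the blocks preceding $I_j$, with $v=j\eta$ and accuracy $\eta$.
3. Stop if
$$E_t:=\prod_{j=0}^{k-1}\frac1{|\mathcal L_j|}\sum_{M\in\mathcal L_j}L_M(I_j)\ge\gamma .$$

### 3.3 Detection of a Merge

**Algorithm 3**

**Input:** $\eta>0$. Put $\ell=\lfloor\eta T_*\rfloor$ and $k=\lceil\eta^{-2}\rceil$.

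1. For $1\le a\le k$, compute $\mathcal L_a$ by Algorithm 1 once the first $a\ell$ layers have arrived, with $v=a\eta$ and accuracy $\eta$.
2. At time $t$, consider all $a\le k$, $a\ell<u<t$ and $M\in\mathcal L_a$. With $I=(a\ell,u]$, $J=(u,t]$ and $h'=|I||J|/(|I|+|J|)$, compute
$$C_{a,u,M}=h'\sum_{i<j}M_{ij}\Big(\frac{Y_{ij}(I)}{|I|}-\frac{Y_{ij}(J)}{|J|}\Big)-\frac{b(h')}2\big(\|M\|^2+\eta\big).$$
3. Stop if some $C_{a,u,M}\ge\log(\gamma tkn^5)$.

For regime (M2) we also consider
$$N^{\mathrm{sdp}}=\inf\big\{t:\ D((0,t])+\tfrac12\mathrm{SDP}(Y((0,t]))\le-\log\gamma\big\}.$$

### 3.4 Motivation behind the Detection Algorithms

After $vT_*$ layers from $P_X$, the best estimate of $X$ has squared error about $1-q(v)^2$. Scoring new layers against that estimate earns log-likelihood at rate $nq(v)^2/4$ per $T_*$ layers. By the information–estimation identity of Guo et al. (2005), this rate equals $n\phi'(v)$. Algorithm 2 therefore collects as much evidence as the full likelihood ratio, to first order. Its false alarm guarantee does not depend on the quality of the estimates.

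After a split, $v$ starts at zero, and the rate stays zero until $v=1$. After a merge, evidence arrives at rate $nq(x)^2/4$ from the start. If the observer must wait for order $T_*$ layers, however, the no-change posterior is being fitted to data that it does not describe. This mismatch produces the Parisi formula.

## 4 MAIN RESULTS

All proofs are in the supplementary material. We write "w.h.p." for "with probability tending to one".

### 4.1 Lower Bound

**Theorem 4.1 (Lower Bound).** *In each of (S), (M1) and (M2), every admissible rule $N$ satisfies, for all $\varepsilon\in(0,1)$,*
$$\mathbb P_\tau\big(N\le\tau+(1-\varepsilon)\Delta\big)\to0 .$$

The bound applies even to rules designed for the particular value of $\tau$.

### 4.2 Upper Bound

**Theorem 4.2 (Upper Bound).**

i) *The rule $N^*$ is admissible. In each of (S), (M1) and (M2), $(N^*-\tau)/\Delta\to1$ in $\mathbb P_\tau$-probability.*

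ii) *Let $\varepsilon>0$. With suitable constant inputs, Algorithm 2 in (S) and Algorithm 3 in (M1) are admissible for large $n$ and stop by time $\tau+(1+\varepsilon)\Delta$ w.h.p.*

The inputs do not depend on $\tau$, except through a positive lower bound on $x-1$ in (M1). Part ii) rests on the following guarantee, which holds however slowly $T_*d$ diverges.

**Proposition 4.3.** *Fix $v\ge0$ and $\eta>0$. If the input layers of Algorithm 1 have law $P_X$, then w.h.p. its list contains a matrix $M$ with $\|M-X\|^2\le1-q(v)^2+\eta$.*

### 4.3 A Computational Gap for Merges

The next assumption is used only in Theorem 4.5 ii). It is unproved. Bandeira et al. (2020) support it with a low-degree lower bound.

**Assumption 4.4.** Fix any $r,\theta\in(0,1)$. No randomized polynomial-time algorithm distinguishes, with vanishing error, $\lfloor rn\rfloor$ independent samples of $\mathcal N(0,I_n)$ from as many samples of $\mathcal N(0,I_n-\theta\sigma\sigma^\top/n)$, where $\sigma$ is uniform and hidden.

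**Theorem 4.5.** *Consider regime (M2).*

i) *The rule $N^{\mathrm{sdp}}$ is admissible. For a constant $C(x)$, it stops by time $\tau+(4\alpha+8\sqrt\alpha+C(x))T_*$ w.h.p.*

ii) *Suppose that Assumption 4.4 holds, that $\rho T_*\to\infty$, and that the parameters are computable in time polynomial in $n$. For $\varepsilon\in(0,1)$ and $\alpha\ge\alpha_0(x,\varepsilon)$, no admissible polynomial-time rule stops by time $\tau+(4\alpha+(8-\varepsilon)\sqrt\alpha)T_*$ w.h.p.*

## 5 COMPARISON OF THE TWO DELAYS

Let $H(s)=n^{-1/2}\sum_{i<j}G_{ij}s_is_j$, with independent standard normal $G_{ij}$. The Sherrington–Kirkpatrick ground-state constant is $e_*=\lim n^{-1}\mathbb E\max_sH(s)$. A union bound gives $e_*\le\sqrt{\log2}<1$, and numerically $e_*\approx0.763$.

**Lemma 5.1.** *As $\alpha\to0$, we have $y_s(\alpha)-1\sim(12\alpha)^{1/3}$, and $y_m(x,\alpha)\to0$ for $x>1$. As $\alpha\to\infty$ with $x$ fixed,*
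$$y_s(\alpha)=4\alpha+4\log2+o(1),\qquad y_m(x,\alpha)=4\alpha+8e_*\sqrt\alpha+O(1).$$

The common term $4\alpha$ is the classical delay $(\log\gamma)/I$ in units of $T_*$. For large $\alpha$, a split adds only the time needed to learn $n$ bits, whereas a merge adds a cost that keeps growing. Thus, for every finite history $x>1$, the merge is detected sooner when $\alpha$ is small and later when $\alpha$ is large.

## 6 FUTURE DIRECTIONS

Our results concern two symmetric communities with known $\rho$ and $\lambda$, and they measure delay in probability. Unknown parameters, more communities and bounded overall degree remain to be treated. We have not covered merges with $x\le1$ and $\alpha=0$. In (M2), the best polynomial-time delay is identified only conditionally, and only to second order as $\alpha\to\infty$.

---

## Supplementary Material

## A PROOFS OF THE MAIN RESULTS

Besides textbook facts, we use the following published results.

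**(F1)** (Deshpande et al., 2017.) The function $g(r)=\mathbb E\tanh^2(r+\sqrt rG)$ is increasing and strictly concave, with $g(0)=0$, $g'(0)=1$ and $g(\infty)=1$.

Consequently $q$ is continuous, nondecreasing, positive exactly for $x>1$, and tends to 1. Every positive orbit of $m\mapsto g(xm)$ converges to $q(x)$. Since $\varphi_x'(m)=\frac x2(g(xm)-m)$, the point $q(x)$ is the unique maximizer of $\varphi_x$ for $x>0$, and $\phi'=q^2/4$.

**(F2)** For $x,v\ge0$ and $z\in\mathbb R$,
$$\frac1n\mathbb E\log2^{-n}\sum_se^{\sqrt vH(s)+z\sum_is_i}\to\frac v4+\mathcal P(v,z),$$
$$\frac1n\mathbb E\log2^{-n}\sum_se^{\sqrt vH(s)+\frac x{2n}(\sum_is_i)^2}\to\frac v4+\Psi(x,v).$$
The first is the Parisi formula (Talagrand, 2006), with the overlap variable multiplied by $v$. The second is due to Chen (2014). Further, $\Psi(x,x)=\phi(x)$ (Deshpande et al., 2017), and $\mathcal P(v,0)=0$ for $v\le1$ (Aizenman et al., 1987).

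**(F3)** (Montanari and Sen, 2016.) Let $\Omega$ be a GOE matrix with off-diagonal variance $1/n$. For each $v>1$ there is $c>0$ such that $\mathrm{SDP}(\sqrt vX/n+\Omega)\ge(2+c)n$ w.h.p.

Put $w=1/(nT_*)\le\lambda^2$, so that $b(h)=h\binom n2w$. Let $U=U_{ij}^{(t)}$ and $V=\operatorname{artanh}U$. Under $P_0$, the variable $U$ has mean 0 and variance $w$. Under $P_M$, its law is tilted by $1+M_{ij}U$. Hence, under $P_M$ and for large $n$,
$$\begin{aligned}&\mathbb EU=wM_{ij},&&\mathbb EU^2=w(1+O(\lambda)),&&|U|\le\lambda,\\&\mathbb EV=w(M_{ij}+O(\lambda)),&&\mathbb EV^2=w(1+O(\lambda)),&&|V|\le2\lambda.\end{aligned}\tag{3}$$

The lemmas stated in this section are proved in Section B.

**Lemma A.1.** *Let $b=b(|J|)$, and let all matrices below lie in $\mathcal S$.*

a) *If the layers have law $P_{M'}$, then $\mathbb E\log L_M(J)=b\big(\langle M,M'\rangle-\frac12\|M\|^2+O(\lambda)\big)$.*

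b) *If the layers have law $P_0$, then for fixed real $a_1,a_2,a_3$,*
$$\mathbb E\prod_kL_{M_k}(J)^{a_k}=\exp\Big\{\frac b2\Big(\Big\|\sum_ka_kM_k\Big\|^2-\sum_ka_k\|M_k\|^2+O(\lambda)\Big)\Big\}.$$

c) *Suppose the edge indicators in $J$ are independent with means at most $2\rho$, and flipping one changes $F$ by at most $10\lambda$. Then, for an absolute $c>0$ and all $a>0$,*
$$\mathbb P(|F-\mathbb EF|\ge a)\le2e^{-ca^2/(b+a)}.$$
*This applies to $\log\int L_M(J)\mu(dM)$ for any finite nonzero measure $\mu$, to $D(J)$, and to $\mathrm{SDP}$ of any deterministic shift of $Y(J)$.*

**Lemma A.2.** *Let $0\le x\le v<\infty$ and $|J|=(v+o(1))T_*$. Suppose that $(x+o(1))T_*$ of these layers have law $P_X$ and the others have law $P_0$. Put $Y=Y(J)$ and $Y^G_{ij}=xX_{ij}/n+\sqrt{v/n}\,G_{ij}$.*

a) *Fix $\theta>0$, and let $F(Y)=\theta^{-1}\log\int\exp(\theta\sum_{i<j}Y_{ij}M_{ij})\,\mu(dM)$. Uniformly in $\sigma$ and in finite nonzero measures $\mu$ on $\mathcal S$,*
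$$\mathbb E[F(Y)\mid\sigma]=\mathbb E[F(Y^G)\mid\sigma]+o(n).$$

b) *Uniformly in $\sigma$, $n^{-1}\mathbb E[\log Z(J)\mid\sigma]\to\Psi(x,v)$. Also $n^{-1}\log Z(J)\to\Psi(x,v)$ in probability.*

c) *We have $\mathrm{SDP}(Y-xX/n)\le(2\sqrt v+o_P(1))n$. If $x=v>1$, then $\mathrm{SDP}(Y)\ge(2\sqrt v+c)n$ w.h.p. for some $c>0$.*

**Proposition A.3.** *Fix $a>0$ and let $t=\tau+\lfloor a\Delta\rfloor$. In $\mathbb P_\tau$-probability:*

- *in (S), $n^{-1}\log\Lambda_{\tau,t}\to\phi(ay_s)$;*
- *in (M1), $\log\Lambda_{\tau,t}/\log\gamma\to a$;*
- *in (M2), $n^{-1}\log\Lambda_{\tau,t}\to\phi(x)-\Psi(x,x+ay_m)$.*

The proof is given in Section A.3.

### A.1 Proof of the Lower Bound

*Proof of Theorem 4.1.* Let $h=\lfloor(1-\varepsilon)\Delta\rfloor$ and $t=\tau+h$. First exclude the case of (S) with $\alpha=0$. Then $\log t=o(\log\gamma)$. By Proposition A.3 and Lemma 2.3, there is $c>0$ such that $\Lambda_{\tau,t}\le\gamma^{1-c}$ w.h.p. A change of measure gives
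$$\mathbb P_\tau(N\le t)\le o(1)+\gamma^{1-c}\,\mathbb P_\infty(N\le t)\le o(1)+t\gamma^{-c}\to0.$$

In the excluded case, $hw\le(1-\varepsilon)/n$. For independent uniform sign vectors $s,s'$,
$$\mathbb E_\infty\Lambda_{\tau,t}^2=\mathbb E\prod_{i<j}(1+ws_is_js_i's_j')^h\le\mathbb Ee^{hw(s\cdot s')^2/2}=\mathbb E\cosh^n(\sqrt{hw}\,G)\le\mathbb Ee^{(1-\varepsilon)G^2/2}=\varepsilon^{-1/2}.$$
By Cauchy–Schwarz, $\mathbb P_\tau(N\le t)^2\le\varepsilon^{-1/2}t/\gamma\to0$. ■

### A.2 Proof of the Upper Bound

*Proof of Theorem 4.2 i).* For each $u$, the process $(\Lambda_{u,t})_{t\ge u}$ is a nonnegative $\mathbb P_\infty$-martingale started at 1. It reaches $\gamma$ with probability at most $1/\gamma$. A union bound over $u<t$ proves admissibility.

By Proposition A.3 and Lemma 2.3, $\Lambda_{\tau,t}\ge\gamma$ w.h.p. at $t=\tau+\lfloor(1+\varepsilon)\Delta\rfloor$. Together with Theorem 4.1, this proves the convergence. ■

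*Proof of Theorem 4.2 ii) for splits.* Under $\mathbb P_\infty$, each factor of $E_t$ has conditional mean 1 given the earlier blocks and the algorithm's randomness. Thus $\mathbb P_\infty(E_t\ge\gamma)\le1/\gamma$, and the rule is admissible.

Take $k=\lfloor(1+\varepsilon)y_s/\eta\rfloor$ and $t=\tau+k\ell\le\tau+(1+\varepsilon)\Delta$. Under $\mathbb P_\tau$, all the blocks have law $P_X$. By Proposition 4.3, w.h.p. the member $M_j$ of $\mathcal L_j$ closest to $X$ satisfies
$$2\langle M_j,X\rangle-\|M_j\|^2=1-\|M_j-X\|^2\ge q(j\eta)^2-\eta .$$
Given $\sigma$, the matrix $M_j$ is independent of the layers in $I_j$. Parts a) and c) of Lemma A.1, and the bound $|\mathcal L_j|\le n^5$, give
$$\frac1n\log E_t\ge\frac\eta4\sum_{j=0}^{k-1}\big(q(j\eta)^2-\eta\big)-o_P(1)\ge\phi((k-1)\eta)-\frac{k\eta^2}4-o_P(1).$$
The last step uses $\phi'=q^2/4$ and the monotonicity of $q$. As $\eta\to0$, the deterministic part tends to $\phi((1+\varepsilon)y_s)>\alpha$. So $E_t\ge\gamma$ w.h.p. when $\eta$ is small. ■

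*Proof of Theorem 4.2 ii) for merges.* Condition on $\sigma$ and $\mathcal L_a$. The first term of $C_{a,u,M}$ is a sum of independent variables bounded by $2\lambda$. Its time weights, $h'/|I|$ on $I$ and $-h'/|J|$ on $J$, have sum 0 and sum of squares $h'$. By (3), its variance is at most $b(h')(\|M\|^2+O(\lambda))$. Under $\mathbb P_\infty$ its mean is zero.

A centered variable $\zeta$ with $|\zeta|\le4\lambda$ satisfies $\log\mathbb Ee^\zeta\le\frac12(1+O(\lambda))\mathbb E\zeta^2$. Hence $\mathbb E_\infty e^{C_{a,u,M}}\le1$ for large $n$. At most $tkn^5$ statistics are examined at time $t$, so Markov's inequality proves admissibility.

Under $\mathbb P_\tau$, take $u=\tau$, $h=\lfloor(1+\varepsilon)\Delta\rfloor$ and $t=\tau+h$. Let $a\le k$ be the largest index with $(a+1)\eta\le x$. In both cases of (M1) we have $|I|/h\to\infty$, so
$$\tfrac12b(h')\sim(1+\varepsilon)\frac{\log\gamma}{q(x)^2}.$$
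By (3), the first term of $C_{a,\tau,M}$ now has mean $b(h')(\langle M,X\rangle+O(\lambda))$. For the matrix supplied by Proposition 4.3, Chebyshev's inequality gives
$$\frac{C_{a,\tau,M}}{\log\gamma}\ge(1+\varepsilon)\frac{q(a\eta)^2-2\eta}{q(x)^2}-o_P(1).$$
As $\eta\to0$, $q(a\eta)\to q(x)$ uniformly in $x$. The stopping threshold is $(1+o(1))\log\gamma$, so it is crossed w.h.p. when $\eta$ is small. ■

### A.3 Proof of Proposition A.3

Cases (S) and (M2) follow from Lemma A.2 b), the formulas for $\Lambda_{\tau,t}$, and the identity $\Psi(x,x)=\phi(x)$.

In (M1), an error of size $o(n)$ may exceed $\log\gamma$, so a finer argument is needed. Write $q=q(x)$, and let $\mu$ be the posterior law of $X$ given the first $\tau$ layers.

**Lemma A.4.** *In (M1), for all $\varepsilon,C>0$,*
$$\mathbb E\,\mu^{\otimes2}\{(M,M'):|\langle M,M'\rangle-q^2|>\varepsilon\}=o(\gamma^{-C}).$$

Let $J=(\tau,t]$ and $b=b(|J|)\sim2aq^{-2}\log\gamma$. Then
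$$W:=\Lambda_{\tau,t}^{-1}=\int L_M(J)\,\mu(dM).$$
The layers in $J$ have law $P_0$ and are independent of $\mu$. We must show that $\log W=-q^2b/2+o_P(b)$.

Fix a small $\varepsilon>0$. W.h.p. the mass in Lemma A.4 is at most $e^{-3b}$. Condition on such a $\mu$. Implied constants below are absolute, and $n$ is large. Put
$$\bar M=\int M\,d\mu,\qquad\mathcal G=\{M:|\langle M,\bar M\rangle-q^2|\le3\varepsilon\}.$$
Then $\|\bar M\|^2=q^2+O(\varepsilon)$. If $M\notin\mathcal G$, the set of $M'$ with $|\langle M,M'\rangle-q^2|>\varepsilon$ has $\mu$-mass greater than $\varepsilon$. Therefore $\mu(\mathcal G^c)\le e^{-3b}/\varepsilon$.

Write
$$W=L_{\bar M}Q+W',\qquad Q=\int_{\mathcal G}\frac{L_M}{L_{\bar M}}\,d\mu,\qquad W'=\int_{\mathcal G^c}L_M\,d\mu.$$
For $M,M'\in\mathcal G$, Lemma A.1 b) gives
$$\log\mathbb E\frac{L_M}{L_{\bar M}}=b\big(\|\bar M\|^2-\langle M,\bar M\rangle+O(\lambda)\big)=O(\varepsilon b),$$
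$$\begin{aligned}\log\mathbb E\frac{L_ML_{M'}}{L_{\bar M}^2}&=b\big(\langle M,M'\rangle-2\langle M+M',\bar M\rangle+3\|\bar M\|^2+O(\lambda)\big)\\&=b\big(\langle M,M'\rangle-q^2+O(\varepsilon)\big).\end{aligned}$$
The exceptional pairs have mass at most $e^{-3b}$, and their integrand is at most $e^{2b}$. Hence $\mathbb EQ=e^{O(\varepsilon b)}$ and $\mathbb EQ^2\le e^{O(\varepsilon b)}$. By Lemma A.1 a), $\mathbb E\log L_{\bar M}=-q^2b/2+O(\varepsilon b)$.

*Upper estimate.* Since $\mathbb EW'=\mu(\mathcal G^c)$, Markov's inequality gives $W'\le e^{-b}$ and $Q\le e^{O(\varepsilon b)}$ w.h.p. With Lemma A.1 c) for $\log L_{\bar M}$, this yields $\log W\le-q^2b/2+O(\varepsilon b)$ w.h.p.

*Lower estimate.* The Paley–Zygmund inequality gives $\mathbb P(Q\ge\mathbb EQ/2)\ge e^{-C\varepsilon b}$. By Lemma A.1 c), for a large absolute $C'$, each of the events
$$\log L_{\bar M}<-q^2b/2-C'\sqrt\varepsilon\,b,\qquad\log W>\mathbb E\log W+C'\sqrt\varepsilon\,b$$
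has probability at most $e^{-2C\varepsilon b}$. Some outcome therefore has $Q\ge\mathbb EQ/2$ and lies in neither event. At that outcome, the inequality $W\ge L_{\bar M}Q$ shows that
$$\mathbb E\log W\ge-q^2b/2-O(\sqrt\varepsilon\,b).$$
Finally, $\log W=\mathbb E\log W+o_P(b)$ by Lemma A.1 c). Letting $\varepsilon\to0$ completes the proof. ■

### A.4 Proof of Proposition 4.3

**Lemma A.5.** *Fix $v>1$, $\beta\in(0,1)$ and $\varepsilon>0$. Let $Y$ be computed from $(v+o(1))T_*$ layers with law $P_X$. Given $(\sigma,Y)$, let $\xi_i$ be independent signs with means $\beta\sigma_i$. There is a polynomial map $f(Y,\xi)$ of bounded degree, computable in polynomial time, such that w.h.p. both $f\cdot\sigma/n$ and $|f|^2/n$ are within $\varepsilon$ of $q(v)$.*

For $v\le1$, the zero matrix proves the proposition. Otherwise choose $\delta$ so that $v'=v-2\delta>1$ and $q(v')^2\ge q(v)^2-\eta/2$.

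*A weak estimate.* Subtracting the two bounds of Lemma A.2 c) for $Y(J_0)$ shows that $\sigma^\top\widehat X\sigma\ge cn^2$ w.h.p., for some $c>0$. Some row $k$ then has $|\sum_j\widehat X_{kj}\sigma_j|\ge cn$. For the first such row, w.h.p. $R=\hat\sigma\cdot\sigma/n$ satisfies $|R|\ge c/3$, and all four cells of the true table are nonempty. Consider this row and the true table.

*Independent seeds.* Condition on $\sigma$, $Y(J_0)$ and $\hat\sigma$. The variables $S_i$ use disjoint edge indicators, so they are independent. By (3), $S_i$ has mean $\delta R\sigma_i+o(1)$ and variance $\delta+o(1)$, and its summands are $O(\lambda)$. The Berry–Esseen theorem gives, uniformly in $i$,
$$p_i^\pm=\mathbb P(G\le\pm\sqrt\delta R)+o(1).$$
Thus the guess is retained if $\beta$ is a small enough constant.

By Step 5, the signs $\xi_i$ are then conditionally independent with means exactly $\beta\sigma_i$. Their conditional law no longer involves $Y(J_0)$. On the vanishing event where the weak estimate fails, define $\xi$ to have this same law, for the analysis only.

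*Refinement.* Lemma A.5 now applies with $v'$. Clipping moves each entry closer to $X_{ij}$, so w.h.p.
$$\|M-X\|^2\le\frac{|f|^4-2(f\cdot\sigma)^2+n^2}{n(n-1)}\le1-q(v')^2+O(\varepsilon).$$
Taking $\varepsilon$ small proves the claim. ■

### A.5 Proof of Theorem 4.5

*Part i).* By (2), the stopping condition at time $t$ implies $L_X((0,t])\le1/\gamma$. Given $\sigma$, this has $\mathbb P_\infty$-probability at most $1/\gamma$, because $\mathbb E_\infty[L_X^{-1}\mid\sigma]=1$. So the rule is admissible.

At $t=\lfloor vT_*\rfloor$ with $v>x$, equation (3) and Lemmas A.1 c) and A.2 c) bound the statistic by
$$n\big(-v/4+\sqrt v+x/2+o_P(1)\big).$$
This is below $-\log\gamma$ w.h.p. once $\sqrt v>2+\sqrt{4+4\alpha+2x}$, which gives the stated delay.

*Part ii).* Put $y=4\alpha+(8-\varepsilon)\sqrt\alpha$, $h=\lfloor yT_*\rfloor$, $t=\tau+h$ and $J=(\tau,t]$. Suppose that an admissible polynomial-time rule has $\mathbb P_\tau(N\le t)\to1$. We build a test that contradicts Assumption 4.4.

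*Step 1: a matrix.* Let $\Gamma$ be the $n\times k$ matrix of samples, where $k=\lfloor rn\rfloor$. Draw independent GOE eigenvalues $e_1\le\dots\le e_n$. Form $\Omega$ by assigning $e_1,\dots,e_k$ to a uniform orthonormal basis of the span of the samples. Assign the other eigenvalues to a uniform orthonormal basis of its complement. For standard samples, $\Omega$ is a GOE matrix.

For spiked samples, let $\Pi$ be the projection onto their span. Projecting the samples onto $\sigma^\perp$ shows that $s_{\min}(\Gamma)\ge(1-\sqrt r-o_P(1))\sqrt n$. Therefore
$$|\Pi\sigma|^2\le\frac{|\Gamma^\top\sigma|^2}{s_{\min}(\Gamma)^2}\le\Big(\frac{(1-\theta)r}{(1-\sqrt r)^2}+o_P(1)\Big)n.$$
Also $\sigma^\top\Omega\sigma\ge e_{k+1}(n-|\Pi\sigma|^2)+e_1|\Pi\sigma|^2$ and $\operatorname{tr}\Omega=O_P(1)$. Choose $r$ close to 1, and then $\theta$ close to 1. The semicircle law and $e_1\to-2$ give
$$\sum_{i<j}\Omega_{ij}X_{ij}\ge(1-\varepsilon/16)n\quad\text{w.h.p.}\tag{4}$$

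Given $\sigma$, the density of the spiked samples with respect to standard ones is at most $(1-\theta)^{-k/2}\le e^{C_\varepsilon n}$. The same bound holds for anything generated from the samples.

*Step 2: a network sequence.* Draw a fresh uniform $\sigma'$, and generate $\tau$ layers from $P_{X'}$, where $X'=\sigma'\sigma'^\top$. For each $i<j$, apply to $\sqrt n\,\Omega_{ij}$ the quantile map from $\mathcal N(0,1)$ to $\mathrm{Bin}(h,\rho)$. Place the edge $ij$ in that many uniformly chosen layers of $J$.

For standard samples the sequence has exactly the law $\mathbb P_\tau$, so $N\le t$ w.h.p.

*Step 3: the likelihood for spiked samples.* Let $\widetilde S_{ij}$ be the standardized binomial counts. The function $\log L_X(J)$ is affine in them. By Lemma A.1 a),
$$\log L_X(J)=-\frac{ny}4+o(n)+\sqrt{\frac yn}\sum_{i<j}(X_{ij}+o(1))\widetilde S_{ij},$$
with deterministic and uniform error terms. Put $\zeta_{ij}=(X_{ij}+o(1))\widetilde S_{ij}-X_{ij}\sqrt n\,\Omega_{ij}$.

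For standard samples these variables are independent and centered. Since $h\rho\to\infty$, they are uniformly subexponential and have variance $o(1)$. Thus, for each fixed real $a$,
$$\log\mathbb E\exp\Big(\frac a{\sqrt n}\sum_{i<j}\zeta_{ij}\Big)=o(n).$$
For every $c>0$, the event $|\sum_{i<j}\zeta_{ij}|\ge cn^{3/2}$ therefore has probability smaller than any $e^{-Cn}$. By the density bound, its probability also vanishes for spiked samples. With (4), we obtain for spiked samples
$$n^{-1}\log L_X(J)\ge-y/4+(1-\varepsilon/16)\sqrt y-o_P(1).$$

*Step 4: change of measure.* Given $\sigma$ and $\sigma'$, the density of the sequence built from spiked samples, with respect to $P_X^{\otimes t}$, is at most
$$e^{C_\varepsilon n}\,\frac{L_{X'}((0,\tau])}{L_X((0,\tau])}\cdot\frac1{L_X(J)}.$$
By Lemma A.1, the middle factor is at most $e^{n(x/2+o_P(1))}$. Since $\sqrt y\ge2\sqrt\alpha$, the logarithm of the whole bound, divided by $n$, is at most
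$$C_\varepsilon+\frac x2+\frac y4-\Big(1-\frac\varepsilon{16}\Big)\sqrt y+o_P(1)\le\alpha-\frac{\varepsilon\sqrt\alpha}8+C_\varepsilon+\frac x2+o_P(1).$$
For large $\alpha$, this is below $\alpha-1$ w.h.p. Averaging over $\sigma$ and $\sigma'$, the probability that $N\le t$ for spiked samples is at most
$$o(1)+e^{(\alpha-1)n}\,\mathbb P_\infty(N\le t)\le o(1)+e^{(\alpha-1)n}t/\gamma\to0.$$
So the event $\{N\le t\}$ distinguishes the two sample laws in polynomial time, a contradiction. ■

## B PROOFS OF VARIOUS LEMMAS

Taking $\nu=\delta_r$ in (1) gives the replica-symmetric bound
$$\mathcal P(v,z)\le\mathbb E\log\cosh(z+\sqrt rG)-\frac r2+\frac{r^2}{4v},\qquad0\le r\le v.\tag{5}$$

*Proof of Lemmas 2.3 and 5.1.* By (F1), $\phi$ vanishes on $[0,1]$ and then increases strictly to infinity. The expansion $g(r)=r-r^2+O(r^3)$ gives $q(y)\sim y-1$, and hence $\phi(y)\sim(y-1)^3/12$, as $y\downarrow1$.

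As $ym\to\infty$, we have $\varphi_y(m)=y/4-y(1-m)^2/4-\log2+o(1)$. Using this at $m=1$ and at $m=q(y)$ gives $\phi(y)=y/4-\log2+o(1)$. This proves the claims about $y_s$.

Increasing $v$ in (1) enlarges the set of measures and does not increase the objective. So $\mathcal P(v,z)$ is nonincreasing in $v$. The derivative in $r$ of the right side of (5) is
$$\tfrac12\big(r/v-\mathbb E\tanh^2(z+\sqrt rG)\big).$$
For $v>1$ this is negative at small $r>0$, whatever the value of $z$. The minimizer in (1) is then not $\delta_0$, so its objective decreases strictly with $v$. It follows that $\mathcal P(\cdot,z)$, and hence $\Psi(x,\cdot)$, is strictly decreasing on $(1,\infty)$.

For $x\le v\le1$, we have $0=\mathcal P(v,0)\le\Psi(x,v)\le\phi(x)=0$. By (F2), $\Psi(x,v)+v/4$ is Lipschitz in $\sqrt v$. Comparing the sum in (F2) with its largest term gives
$$\big|\Psi(x,v)+v/4-e_*\sqrt v\big|\le\log2+x/2.$$
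These facts give the existence and uniqueness of $y_m$, and its limit as $\alpha\to0$. Solving $v/4-e_*\sqrt v=\alpha+O(1)$ gives its expansion as $\alpha\to\infty$. ■

*Proof of Lemma A.1.* For a), expand $\log(1+mU)=mU-m^2U^2/2+O(|U|^3)$ and use (3). For b), expand
$$\prod_k(1+m_kU)^{a_k}=1+U\sum_ka_km_k+\frac{U^2}2\Big(\Big(\sum_ka_km_k\Big)^2-\sum_ka_km_k^2\Big)+O(|U|^3).$$
Then take expectations and multiply over pairs and layers.

For c), reveal the indicators one at a time. Each Doob martingale increment has the form $c_e(A_e-\mathbb EA_e)$, with $c_e$ predictable and $|c_e|\le10\lambda$. Its conditional variance is at most $200\lambda^2\rho\le200w$. The total is at most $200b$, so Freedman's inequality applies. For small $\lambda$, one flip changes each $\log L_M$, $D$ and the affected $Y_{ij}$ by at most $3\lambda$. This covers the listed examples. ■

*Proof of Lemma A.2.* a) The first three derivatives of $F$ in any one entry are bounded by constants depending only on $\theta$. Replace the summands $V$ of $Y$, one at a time, by $\mathcal N(wM_{ij},w)$ variables, where $M\in\{0,X\}$ specifies the law of the layer.

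By (3) and $\sqrt w\le\lambda$, the first two moments agree up to $O(\lambda w)$, and both third absolute moments are $O(\lambda w)$. Taylor's theorem bounds the total error by $O(\lambda b(|J|))=o(n)$. The Gaussian expectation is $O(n)$-Lipschitz in $x$ and $v$, by the derivative bounds and Gaussian integration by parts. So the parameters may be replaced by their limits.

b) Use (2), the estimate $\mathbb E[D(J)\mid\sigma]=-nv/4+o(n)$, and a). In the Gaussian model, the substitution $s_i\mapsto\sigma_is_i$ reduces the expectation to (F2). Lemma A.1 c) gives convergence in probability.

c) Letting $\theta\to\infty$ after $n\to\infty$ extends a) to maxima over $e^{O(n)}$ matrices. A deterministic shift of $Y$ can be absorbed into $\mu$. Let $\widetilde Y$ be $Y$ or $Y-xX/n$, with zero diagonal. In particular, $\mathbb E\|\widetilde Y\|_{\infty\to1}=O(n)$, because this holds for its Gaussian counterpart.

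Fix $\eta>0$. For $k$ large, there is a map $\pi$ from $\mathbb R^k$ to a finite set of unit vectors with $\mathbb E|\pi(u)-u|^2\le\eta^2$ when $u\sim\mathcal N(0,I_k/k)$. Let $\mathcal M$ be the set of $n\times n$ Gram matrices of vectors in its range. Then $|\mathcal M|=e^{O(n)}$.

Any feasible $M$ can be written as $M_{ij}=\mathbb E\,u_i\cdot u_j$, with jointly Gaussian $u_i\sim\mathcal N(0,I_k/k)$. We have
$$M_{ij}-\mathbb E\,\pi(u_i)\cdot\pi(u_j)=\mathbb E\,(u_i-\pi(u_i))\cdot u_j+\mathbb E\,\pi(u_i)\cdot(u_j-\pi(u_j)).$$
Grothendieck's inequality, applied to both terms, gives
$$0\le\mathrm{SDP}(\widetilde Y)-\max_{M\in\mathcal M}\sum_{i\ne j}\widetilde Y_{ij}M_{ij}\le4\eta\|\widetilde Y\|_{\infty\to1}.$$
Since $\eta$ is arbitrary, $\mathbb E[\mathrm{SDP}(\widetilde Y)\mid\sigma]$ agrees with its Gaussian counterpart up to $o(n)$. The two claims now follow from $\mathbb E\|\Omega\|_{\mathrm{op}}\to2$, (F3), the inequality $\mathrm{SDP}\ge0$, and Lemma A.1 c). ■

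*Proof of Lemma A.4.* Given the data, $X$ has law $\mu$. So the expectation equals
$$\mathbb E\,\mu\{M:|\langle M,X\rangle-q^2|>\varepsilon\}.$$
All likelihood ratios in this proof use the layers $(0,\tau]$.

Suppose $x=\infty$. The posterior probability of $s$ is at most $\min(1,L_M/L_X)\le\sqrt{L_M/L_X}$, where $M=ss^\top$. By Lemma A.1 b), the conditional mean of the last quantity is
$$\exp\{-b(\tau)(\|M-X\|^2+O(\lambda))/8\}.$$
The exceptional matrices have $\|M-X\|^2>2\varepsilon$. Since $b(\tau)/n\to\infty$ and $\log\gamma=O(n)$, summing over the $2^n$ vectors proves the claim.

Suppose $1<x<\infty$. As $\log\gamma=o(n)$, a bound of the form $e^{-cn}$ suffices. With $R=s\cdot\sigma/n$, we have $\langle ss^\top,X\rangle=R^2+O(1/n)$. By the symmetry $s\mapsto-s$, it is enough to treat $R$ in
$$\mathcal B=\{m\in[0,1]:|m-q|\ge\varepsilon/3\}.$$
By (F1), $\varphi_x\le\phi(x)-4c$ on $\mathcal B$ for some $c>0$. Choose $\eta$ with $x\eta^2/2\le c$, and a finite $\eta$-net of $\mathcal B$ contained in $\mathcal B$.

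For $m$ in the net, let $Z_m$ be the part of the sum $Z$ with $|R-m|\le\eta$. On this part, $R^2\le2mR-m^2+\eta^2$. By (2), Lemma A.2 a), (F2), and (5) with $r=xm$,
$$\frac1n\mathbb E[\log Z_m\mid\sigma]\le\mathcal P(x,xm)-\frac{xm^2}2+c+o(1)\le\varphi_x(m)+c+o(1)\le\phi(x)-3c+o(1).$$
On the other hand, $n^{-1}\mathbb E[\log Z\mid\sigma]\to\phi(x)$. By Lemma A.1 c), $Z_m/Z\le e^{-cn}$ outside an event of exponentially small probability. Summing over the net completes the proof. ■

*Proof of Lemma A.5.* By (3) and independence of the layers,
$$n\mathbb E[Y_{ij}\mid\sigma]=vX_{ij}+o(1),\qquad n\mathbb E[Y_{ij}^2\mid\sigma]=v+o(1),\qquad|\mathbb E[Y_{ij}^p\mid\sigma]|\le\frac Cn\quad(1\le p\le4).\tag{6}$$

*Construction on a tree.* Take the complete $n$-ary tree of depth $k$, with independent uniform labels. Generate its edge variables $Y$ and vertex variables $\xi$ with the same conditional laws as above. At the leaves, put $f_u=\beta\xi_u$. At a vertex $u$ of height $j\ge1$, put
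$$f_u=\sum_ac_{j,a}\sum_{u_1,\dots,u_a}\prod_{l=1}^aY_{uu_l}f_{u_l}.$$
The inner sum is over ordered tuples of distinct children. Finitely many coefficients $c_{j,a}$ are nonzero, and they do not depend on $n$.

We show inductively that $\mathbb E\sigma_uf_u\to m_j$ and $\mathbb Ef_u^2\to s_j$, where $m_0=s_0=\beta^2$. Given $\sigma_u$, the variables $\zeta_{u'}=Y_{uu'}f_{u'}$ indexed by the children are i.i.d. By (6), their mean is $(vm_{j-1}\sigma_u+o(1))/n$ and their second moment is $(vs_{j-1}+o(1))/n$. Hence, coefficient by coefficient in $z$ and $z'$,
$$\mathbb E\Big[\prod_{u'}(1+z\zeta_{u'})(1+z'\zeta_{u'})\,\Big|\,\sigma_u\Big]\to\exp\{(z+z')vm_{j-1}\sigma_u+zz'vs_{j-1}\}.$$

Let $\Xi=vm_{j-1}\sigma_u+\sqrt{vs_{j-1}}\,G$, and define Hermite polynomials by
$$\sum_a\mathrm{He}_a(\Xi)\frac{z^a}{a!}=e^{z\Xi-vs_{j-1}z^2/2}.$$
The limit above is the conditional mean of the product of these generating functions at $z$ and $z'$. Thus, with $p=\sum_ac_{j,a}\mathrm{He}_a$,
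$$m_j=\mathbb E[\sigma_up(\Xi)],\qquad s_j=\mathbb E[p(\Xi)^2].$$

Polynomials are dense in $L^2$ of the law of $\Xi$. By approximating $\mathbb E[\sigma_u\mid\Xi]$, we can make both $m_j$ and $s_j$ arbitrarily close to $g(vm_{j-1}^2/s_{j-1})$. By (F1), we may therefore choose $k$, and then the coefficients, so that $m_k$ and $s_k$ are within $\varepsilon/2$ of $q(v)$.

*Transfer to the complete graph.* The value at the root is a fixed linear combination of sums over injective, root-preserving embeddings of finite rooted trees. Each summand has a factor $Y$ for each edge and a factor $\xi$ for each vertex at depth $k$. Define $f_i$ by the same combination, using injective maps into $[n]$ that send the root to $i$. Direct summation computes $f_i$ in polynomial time.

Expand $\mathbb E\sigma_if_i$ and $\mathbb Ef_i^2$, and group the terms by the pattern of coincidences among their vertices. Suppose the union of the embedded trees has $n_V$ vertices and $n_E$ distinct edges. The pattern occurs $(1+o(1))n^{n_V-1}$ times, and by (6) each occurrence contributes $O(n^{-n_E})$.

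The union is connected, so only patterns whose union is a tree survive in the limit. These are exactly the patterns that occur in the $n$-ary tree, where they have the same expectations and asymptotically the same counts. Hence $\mathbb E\sigma_if_i\to m_k$ and $\mathbb Ef_i^2\to s_k$.

Finally, expand the variances of $n^{-1}\sum_i\sigma_if_i$ and $n^{-1}\sum_if_i^2$. Terms on disjoint vertex sets are independent and contribute nothing. Every other pattern is connected and uses each edge at most four times. By (6), it contributes $O(n^{-2}n^{n_V-n_E})=O(1/n)$. Chebyshev's inequality completes the proof. ■
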